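# The Complexity of Averaging over Interval Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a Stochastic Shortest Path problem (SSP) are only known to lie in intervals, a policy can be judged by its worst cost, or by its average cost over all possible models, taken as equally likely. This paper shows how well the average can be computed. With $n$ states and probabilities that vary by a relative amount $\delta\le 1/2$, solving the mean model gives the average cost of a stationary policy within a factor $e^{4\delta^2n}$. We prove that this exponent is essentially the best possible in polynomial time. For $\delta\le n^{-\gamma}$, where $0<\gamma<1/2$, and for any $\beta<1-2\gamma$, approximation within $e^{n^\beta}$ is NP-hard. The hard instances have one action per state, unit step costs and exponentially large long-term costs.

We also give a randomized approximation scheme for intervals of any width. It applies when every cycle goes through the start state, uncertain states have two outcomes, and step costs have a polynomially bounded ratio. One extra self-loop brings the hardness back, and even without it, exact comparison is #P-hard.

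# 1 Introduction

Decision-theoretic planners usually work with probabilities that were estimated from data or supplied by an expert. A common way to record the resulting doubt is to replace each probability by an interval [Givan *et al.*, 2000]. The cost under the worst model then obeys a Bellman equation, and Buffet and Aberdeen [2005] show that Real-Time Dynamic Programming (RTDP) can be adapted to minimize it.

Yet the worst model may be very unlikely. To support their robust policy, Buffet and Aberdeen take a small example, integrate the long-term cost over all models, and observe that the robust policy also beats the non-robust one on average (their Section 4.1). They leave open whether a planner can make use of the distribution over models in general (their Section 5).

Earlier work on such distributions includes

- second-order approximations of the expected value of a policy [Mannor *et al.*, 2007; Delage and Mannor, 2010], and
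- hardness results for *choosing* a policy when the model is random [Le Tallec, 2007; Delage and Mannor, 2010; Steimle *et al.*, 2021].

We study a more basic task: computing the average cost of one *given* policy, when the local models are independent and uniformly distributed. To our knowledge, no inapproximability result was known for it.

Our main result is that, in the worst case, an efficient algorithm can do little better than replace the distribution by its mean (Theorem 1). In particular, it is NP-hard to tell whether the robust or the non-robust policy is better on average, even with narrow intervals, a single decision, and an exponential gap between the two costs (Corollary 1).

Section 2 defines the average cost and gives the guarantee of the mean model. Section 3 proves the matching lower bound. Section 4 turns to plans that start over after a failure. With two-outcome uncertainty and comparable step costs, their average cost can be approximated efficiently (Theorem 2), although exact comparison is #P-hard (Theorem 3). A discussion and conclusion follow.

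# 2 Background

## 2.1 Interval-Based SSPs

An interval-based SSP has $n$ non-goal **states**, among them a start state $s_0$, and an absorbing **goal**. Each state-action pair $(s,a)$ has a list of **transitions**. Each transition has a target, a positive cost and an interval for its probability. All numbers are rational and written in binary.

The distributions that respect the intervals of $(s,a)$ form a polytope $\mathcal M_s^a$ of **local models**. A **model** is an element $m$ of $\mathcal M=\prod_{s,a}\mathcal M_s^a$. A **chain** is an SSP with one action per state, which is what remains once a deterministic stationary policy is fixed.

## 2.2 Three Costs of a Policy

Let $m$ be drawn uniformly from $\mathcal M$, once, before execution starts. Its local models are then independent. The **mean model** is $\bar m=\mathbb E[m]$, which belongs to $\mathcal M$ by convexity. For a given policy, let $J_m$ be the expected total cost from $s_0$ under $m$, and define

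$$J_{pess}=\sup_{m\in\mathcal M}J_m,\qquad J_{mean}=J_{\bar m},\qquad J_{avg}=\mathbb E[J_m].$$

A *robust* policy minimizes $J_{pess}$. A *non-robust* policy is a stationary policy that minimizes $J_{mean}$.

Without cycles, $J_{avg}=J_{mean}$, because no local model is used twice. With cycles the two differ, since every visit to a state meets the same unknown probabilities.

The SSP has **spread** at most $\delta$ if, in every model, each probability $p$ satisfies $|p-\bar p|\le\delta\bar p$, where $\bar p$ is its mean.

## 2.3 What the Mean Model Guarantees

The following baseline is an easy consequence of a known fact: the cost depends on the probabilities at any one state as a ratio of linear functions. This idea goes back at least to [Kalikow, 1981]; see also [Abate *et al.*, 2025, Lemma 1].

**Proposition 1.** *Suppose the spread is at most $\delta\le1/2$. For every stationary policy with $J_{mean}<\infty$,*

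$$e^{-\delta^2n}\le \frac{J_{avg}}{J_{mean}}\le e^{4\delta^2n}\qquad\text{and}\qquad \mathbb E[J_m^2]\le e^{26\delta^2n}J_{avg}^2 .$$

*Proof.* All models have the same support, so the policy reaches the goal under each of them. Discard the states it cannot reach. Fix a state $s$ and all local models outside $s$.

Let $p_j$ be the probability of taking transition $j$ from $s$, including the choice of action. Let $d_j$ be the expected cost from taking $j$ until the next visit to $s$ or the goal, and let $f_j$ be the probability that the goal comes first. Define $d_0,f_0$ likewise for the initial stretch from $s_0$, with $d_0=f_0=0$ if $s=s_0$. The $d$'s and $f$'s do not depend on the local models at $s$, and

$$J_m=d_0+(1-f_0)\frac{\sum_jp_jd_j}{\sum_jp_jf_j}.$$

This is a ratio of two linear forms in $p$ with non-negative coefficients. Let $J^\circ$ be its value at the mean of $p$. Then $J_m=J^\circ(1+a)/(1+b)$, where the random variables $a,b$ have mean zero and lie in $[-\delta,\delta]$.

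Write $(1+a)/(1+b)=1+x$. Then $|x|\le4\delta$ and

$$\mathbb E[x]=\mathbb E\Big[\frac{b(b-a)}{1+b}\Big]\in\big[-\delta^2/2,\;4\delta^2\big].$$

Hence $\mathbb E[1+x]\in[e^{-\delta^2},e^{4\delta^2}]$ and $\mathbb E[(1+x)^2]\le e^{24\delta^2}$. Replacing local models by their means, one state at a time, gives the first claim and $\mathbb E[J_m^2]\le e^{24\delta^2n}J_{mean}^2$. The second claim follows. □

**Planning —** A stationary policy with $J_{mean}=\infty$ has infinite cost under every model. So the average cost of the non-robust policy is within a factor $e^{5\delta^2n}$ of that of the best stationary policy.

**Sampling —** Solving $O(e^{26\delta^2n}/\epsilon^2)$ random models estimates $J_{avg}$ within a factor $1\pm\epsilon$, with probability at least $3/4$. This number is polynomial when $\delta=O(\sqrt{\log n/n})$. The next section shows that the problem becomes hard just above this width.

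# 3 Hardness of the Average Cost

We reduce from Vertex Cover [Karp, 1972]. Let a graph have edges $e_1,\dots,e_N$, and let $\tau$ be the size of its smallest vertex cover. By repeating edges, we may assume that there are at most $N$ vertices and that $N$ exceeds any given constant.

The construction has two parameters, an integer $L$ and a spread $\delta$. Put

$$R=8N^3,\qquad B=4RL,\qquad \kappa=\frac{L\delta^2}{3},\qquad g=\frac{\kappa}{2R},\qquad h=\delta+\kappa^{-1/2}.$$

We will choose $L$ and $\delta$ so that

$$h\le N^{-8}. \tag{1}$$

In particular, $\kappa\ge N^{16}$ and $g\ge N^{13}/16$. Every transition costs 1.

**Coins, Filters and Blocks —** A *coin* is a state with two transitions, heads and tails. A *fair* coin has probability exactly $1/2$ for each. An *uncertain* coin has heads probability $(1+\delta U)/2$, with its own variable $U$ uniform on $[-1,1]$. We use three kinds of sequences of coins, in which heads always moves forward.

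- A *filter* of length $b$ has $b$ fair coins, and tails leads to $s_0$. It is crossed with probability $2^{-b}$.
- A *block* of length $b$ has $b$ uncertain coins, and tails leads to $s_0$. It is crossed with probability $2^{-b}W$, where $W=\prod(1+\delta U)$ is its *weight*. Note that $\mathbb E[W]=1$.
- The *trap* has $3B$ fair coins. Tails leads to its own first coin, and the last heads leads to the goal. Its expected cost is $T=2^{3B+1}-2$.

The weight of a block has nearly log-normal moments. Let $\varphi(t)=t(t-1)/2$.

**Lemma 1.** *If $\delta\le 1/2$, the weight $W$ of a block of length $rL$ satisfies, for all $t\in[-1,2]$,*

$$\big|\ln\mathbb E[W^t]-r\kappa\,\varphi(t)\big|\le 3r\kappa\delta^2 .$$

*Proof.* For these $t$ we have $|\binom tj|\le1$ for all $j\ge2$. The binomial series gives $\mathbb E[(1+\delta U)^t]=1+x$, with

$$\Big|x-\varphi(t)\frac{\delta^2}{3}\Big|\le\sum_{j\ge2}\frac{\delta^{2j}}{2j+1}\le\frac{4\delta^4}{15}.$$

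Thus $|x|\le0.4\,\delta^2$ and $|\ln(1+x)-x|\le x^2\le0.16\,\delta^4$. So $\ln(1+x)$ is within $\delta^4$ of $\varphi(t)\delta^2/3$. Summing over the $rL$ independent coins gives the claim. □

**The Chain —** For each edge $e_i$ and each endpoint $v\in e_i$, there is an *edge block* of length $L$ and weight $X_{i,v}$. For each vertex $v$, there is one *vertex block* of length $RL$ and weight $Y_v$, which leads to the goal.

For $1\le i\le N$, choose a power of two $w_i$ with

$$\tfrac14e^{\kappa(1+(R-i)/2)}\le w_i\le e^{\kappa(1+(R-i)/2)}, \tag{2}$$

and let $b_i=B-RL-i(L+1)-2-\log_2w_i$. Both $i(L+1)+2$ and $\log_2w_i$ lie in $[0,RL]$, so $0<b_i\le B$. The pieces are connected as follows.

1. The state $s_0$ is a fair coin. One side leads through a filter of length $B-1$ to the goal. The other leads to a state $u_1$.
2. For $i\le N$, the state $u_i$ is a fair coin that picks an endpoint $v\in e_i$ and enters the edge block $(i,v)$.
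3. That block ends at a fair coin. One side leads to $u_{i+1}$. The other is a *side exit*, which leads through a filter of length $b_i$ to the vertex block of $v$.
4. The state $u_{N+1}$ is the first coin of a filter of length $B$, which leads to the trap.

There are $n=O(N^4L)$ states. Every cycle goes through $s_0$ or through the first coin of the trap.

**Its Cost —** An *attempt* starts at $s_0$ and ends on returning to $s_0$, reaching the goal or entering the trap. Define

$$S_i=\prod_{j\le i}\Big(\frac12\sum_{v\in e_j}X_{j,v}\Big),\qquad D=1+\sum_{i=1}^N\sum_{v\in e_i}w_i\,S_{i-1}X_{i,v}Y_v .$$

An attempt reaches $u_i$ with probability $2^{-1-(i-1)(L+1)}S_{i-1}$. By the choice of $b_i$, it ends at the goal or in the trap with respective probabilities

$$Q_{goal}=2^{-B}D,\qquad Q_{trap}=2^{-B-1-N(L+1)}S_N .$$

Because of the last filter, $Q_{trap}\le2^{-B}\le Q_{goal}$. If $\ell\le n$ is the expected length of an attempt, then

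$$J_m=\frac{\ell+T\,Q_{trap}}{Q_{goal}+Q_{trap}}.$$

Let $K=T\,2^{-1-N(L+1)}$. We have $K\ge2^{2B}$ and $n\le2^{B/2}$, so $\ell/Q_{goal}\le n2^B\le Ke^{-\kappa}$. Therefore, in every model,

$$\frac K2\cdot\frac{S_N}{D}\;\le\;J_m\;\le\;K\Big(\frac{S_N}{D}+e^{-\kappa}\Big). \tag{3}$$

**Why Covers Appear —** The informal picture is this. The mean of $S_N$ comes from rare models in which, for each edge, one of its two blocks is unusually heavy. Such a model selects an endpoint of every edge, that is, a vertex cover.

A heavy block also feeds its side exit. This lets the system avoid the trap, unless the corresponding vertex block is unusually light. That event has probability about $e^{-g}$, and it is needed only once per selected vertex, however many edges selected it. So the smallest covers dominate the average.

**Lemma 2.** *Let $Z=\mathbb E[S_N/D]$. If (1) holds and $N$ is large enough, then $|\ln Z+\tau g|\le g/6$.*

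The complete proof is in Appendix A.

## 3.1 The Lower Bound

**Theorem 1.** *Fix $\gamma\in(0,1/2)$ and $\beta\in(0,1-2\gamma)$. Consider chains with $n$ states such that:*

1. *every state is a coin and every transition costs 1,*
2. *the spread is at most $n^{-\gamma}$, and*
3. *two states, one of which is $s_0$, meet all cycles.*

*Given such a chain and an integer $\theta$ with $J_{mean}<\theta<J_{pess}$, it is NP-hard to distinguish*

$$J_{avg}\ge e^{3n^\beta}\theta\qquad\text{from}\qquad J_{avg}\le e^{-3n^\beta}\theta .$$

*In particular, unless P = NP, no polynomial-time algorithm approximates $J_{avg}$ within a factor $e^{n^\beta}$ on these chains.*

*Proof.* Take $L=N^A$ and $\delta=N^{-\lceil\gamma(A+5)\rceil}$, for a constant integer $A$. For large $N$ we have $n+1\le N^{A+5}$, so $\delta\le(n+1)^{-\gamma}$. Moreover,

$$\kappa\ge N^{(1-2\gamma)A-7}/3,\qquad g\ge N^{(1-2\gamma)A-10}/48 .$$

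Since $\beta<1-2\gamma$, a large enough $A$ ensures both (1) and $g\ge12(n+1)^\beta$. The chain is built in polynomial time.

Lemma 2 and $\tau\le N$ give $Z\ge e^{-\kappa}$. Taking expectations in (3) then gives $KZ/2\le J_{avg}\le2KZ$. Hence

$$\big|\ln(J_{avg}/K)+\tau g\big|\le g/5 .$$

To decide whether $\tau\le k$, where $0\le k\le N$, compute a power of two $\theta$ within a factor 4 of $Ke^{-(k+1/2)g}$. If $\tau\le k$, then $J_{avg}\ge e^{g/4}\theta$. If $\tau\ge k+1$, then $J_{avg}\le e^{-g/4}\theta$. As $g/4\ge3(n+1)^\beta$, this is the required gap.

It remains to place $\theta$ between the other two costs. In the mean model all weights are 1, so $S_N=1$ and $D\ge w_1\ge e^\kappa$. By (3), $J_{mean}\le2Ke^{-\kappa}<\theta$.

Now keep the edge blocks at their means, and give every coin of every vertex block its lowest heads probability. Then $Y_v\le e^{-\delta RL}\le e^{-6R\kappa}$, while $w_i\le e^{R\kappa}$. So $D\le2$, and (3) gives $J_{pess}\ge K/4>\theta$. □

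On these chains, Proposition 1 gives the factor $\exp(4n^{1-2\gamma})$ by solving one linear system. The power of $n$ in that exponent therefore cannot be lowered, unless P = NP. The same holds for planning.

**Corollary 1.** *Let $\gamma,\beta$ be as in Theorem 1. Consider SSPs of spread at most $n^{-\gamma}$ whose only decision is a choice between two actions at the start, one being the robust choice and the other the non-robust choice. It is NP-hard to decide which has the lower average cost. Unless P = NP, no polynomial-time planner always returns a policy, even a randomized one, within a factor $e^{n^\beta}$ of the lowest average cost.*

*Proof.* Add a new start state to the chain above, and let $n$ now count it too. The parameter estimates allowed for this extra state. Action `risky` moves to $s_0$ at cost 1. Action `safe` moves to the goal at cost $\theta+1$.

Since $J_{mean}<\theta<J_{pess}$, the non-robust choice is `risky` and the robust choice is `safe`. Their average costs differ by a factor of at least $e^{3n^\beta}/2>2e^{n^\beta}$, and `safe` is the better one exactly when $\tau\le k$. A policy within a factor $e^{n^\beta}$ must give probability more than $1/2$ to the better action, which reveals the answer. □

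# 4 Restart Chains

A **restart chain** is a chain in which every cycle goes through $s_0$, and each state either has exact probabilities or has two transitions. It describes a plan made of tasks that succeed or fail, where some outcomes send the agent back to the beginning. The intervals may have any width and may include 0 or 1.

Both methods of Section 2.3 can fail on such chains. For a single long block leading to the goal, Lemma 1 shows that $J_{avg}/J_{mean}$ and the relative variance of $J_m$ are exponentially large when $\delta$ is a small constant.

## 4.1 Approximation

**A Change of Variables —** Delete the transitions whose probability is always zero, and number the uncertain states $1,\dots,d$. The local models of state $i$ form a segment, which we parametrize by $t_i$, uniform on $[0,1]$. Each transition probability of that state has the form $a\,t_i+b\,(1-t_i)$ with $a,b\ge0$. Call the transition *fragile* if $a=0$ or $b=0$.

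A *route* is a path from $s_0$ to the goal that does not return to $s_0$. It visits each state at most once. Let $Q(t)$ be the total probability of all routes. Let $\ell(t)$ be the expected cost from $s_0$ until the goal is reached or $s_0$ is revisited. Both are computed in one pass over an acyclic graph, and $J_m=\ell(t)/Q(t)$.

Substituting $t_i=e^{x_i}/(1+e^{x_i})$ gives

$$J_{avg}=\int_{\mathbb R^d}\ell\,f\,dx,\qquad f(x)=\frac{\prod_it_i(1-t_i)}{Q(t)}. \tag{4}$$

**Lemma 3.** *If a route exists, then $\ln f$ is concave and its partial derivatives lie in $[-1,1]$.*

*Proof.* Let $P(x)=Q(t)\prod_i(1+e^{x_i})$, and consider the term of one route. State $i$ contributes the factor $ae^{x_i}+b$ if the route visits it, and $1+e^{x_i}$ otherwise. So $P$ is a non-negative combination of functions $\exp(\sum_{i\in I}x_i)$, with $I\subseteq\{1,\dots,d\}$.

It follows that $\ln P$ is convex, with partial derivatives in $[0,1]$. Since $1-t_i=1/(1+e^{x_i})$,

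$$\ln f=\sum_i\ln t_i-\ln P .$$

Each $\ln t_i$ is concave in $x_i$, with derivative in $[0,1]$. □

We use the following result of [Applegate and Kannan, 1991]; see also [Lovász and Vempala, 2006].

> Let $f$ be a positive function on $[-\rho,\rho]^d$, given by an evaluation oracle, whose logarithm is concave and $\alpha$-Lipschitz. In time polynomial in $d$, $\rho$, $\alpha$ and $1/\epsilon$, one can estimate $\int f$ within a factor $1\pm\epsilon$ with probability at least $9/10$. In the same time, one can sample from a distribution within total variation distance $\epsilon$ of the density proportional to $f$.

**Algorithm 1** Average Cost of a Restart Chain

```
AVERAGECOST(chain, ε)
  if no route exists, or one fragile transition is on all routes
    return ∞
  choose ρ so that (5) is at most ε/4
  I ← estimate of the integral of f over [−ρ, ρ]^d
  E ← mean of ℓ over samples drawn in proportion to f on that cube
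  return I · E
```

**Theorem 2.** *Consider a restart chain with step costs in $[1,c_{\max}]$. Whether $J_{avg}$ is finite can be decided in polynomial time. If it is finite, Algorithm 1 estimates it within a factor $1\pm\epsilon$ with probability at least $3/4$, in time polynomial in the input size, $c_{\max}$ and $1/\epsilon$.*

*Proof.* Without a route the cost is infinite. If one fragile transition is on every route, then $Q\le t_i$ or $Q\le1-t_i$ for some $i$, and $J_{avg}\ge\mathbb E[1/Q]=\infty$. Both conditions are tested by graph search.

Otherwise, delete the transitions into $s_0$. Give capacity 1 to the fragile transitions and capacity 2 to the others. Every cut between $s_0$ and the goal has capacity at least 2. An integral flow of value 2 gives two routes, possibly equal, that share no fragile transition.

Let $\mu$ be the smallest non-zero number among the exact probabilities and the coefficients $a,b$. If both transitions of state $i$ are fragile, one is proportional to $t_i$ and the other to $1-t_i$. So the product of the probabilities of the two routes is at least $\mu^{2n}\prod_it_i(1-t_i)$. Since $Q$ is at least the square root of that product,

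$$f(x)\le\mu^{-n}\prod_i\sqrt{t_i(1-t_i)}\le\mu^{-n}e^{-\|x\|_1/2}.$$

As $1\le\ell\le nc_{\max}$, the integral (4) is finite. Its part outside $[-\rho,\rho]^d$ is at most

$$n\,c_{\max}\,\mu^{-n}\,d\,4^d\,e^{-\rho/2}. \tag{5}$$

A polynomially large $\rho$ makes this at most $\epsilon/4$, and hence at most $\epsilon J_{avg}/4$.

On the cube, the integral is $\int f$ times the mean of $\ell$ under the density proportional to $f$. By Lemma 3 and the cited result, the first factor can be estimated within $1\pm\epsilon/4$. Since $1\le\ell\le nc_{\max}$, so can the second, with probability at least $9/10$. It suffices to take $O((nc_{\max}/\epsilon)^2)$ samples, each with total variation error $\epsilon/(8nc_{\max})$. □

The assumptions on cycles and on costs are both needed. In Section 3, the trap matters only through its expected cost $T$, so it can be replaced in either of two ways.

- A single state with a self-loop and exit probability $1/T$ gives a unit-cost chain that is a restart chain except for that self-loop.
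- A single transition of cost $T$ gives a restart chain with an exponentially large $c_{\max}$.

The gap of Theorem 1 remains in both cases.

## 4.2 Exact Comparison

The hard instances of Section 3 have exponentially large long-term costs, as an exponential gap requires. When $J_{pess}$ is polynomial and step costs are at least 1, plain sampling of models works, because $\mathbb E[J_m^2]\le J_{pess}J_{avg}$. Even then, exact answers are hard to obtain.

**Theorem 3.** *Deciding whether $J_{avg}\le\theta$, for a given rational $\theta$, is #P-hard under polynomial-time Turing reductions. This holds for restart chains with unit costs, spread at most $1/n$ and $J_{pess}\le2n$.*

The proof, in Appendix B, recovers the permanent of a matrix from the way $J_{avg}$ varies with the width of the intervals.

# 5 Discussion and Conclusion

Scheftelowitsch *et al.* [2017] use the mean model as their notion of average performance, noting that the true expectation is an option when the integral is easy. Benyamine *et al.* [2026] study which criteria over random models are compatible with dynamic programming. Theorem 1 shows that the difficulty of the average is not specific to dynamic programming. It also limits second-order corrections such as those of [Mannor *et al.*, 2007]. On SSPs with long horizons, no polynomial-time correction lowers the power of $n$ in the mean model's worst-case exponent, unless P = NP.

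Several of our tools come from elsewhere. Encoding a cover as a path that pays once per label is familiar from minimum-color path problems [Yuan *et al.*, 2005]. The new step is to make the averaging itself select the path, in a chain that has no decisions and only independent parameters. The convexity of $\ln P$ is the basis of geometric programming, which Cubuktepe *et al.* [2017] apply to parametric Markov models. Lemma 3 adds that the uniform density absorbs the normalizing factors, so that the whole of $f$ is log-concave. The finiteness test in Theorem 2 parallels the cut criterion of [Tournier, 2009] for Dirichlet environments.

Two questions remain open. We do not know whether Theorem 1 extends to a factor $e^{c\delta^2n}$ for a constant $c>0$. Nor do we know whether Theorem 2 extends to uncertain states with more than two outcomes.

**Conclusion —** Independence between state-action pairs lets a planner find the worst model locally, but it gives no such help with the average. For a spread $n^{-\gamma}$ with $0<\gamma<1/2$, the best approximation factor achievable in polynomial time is $\exp(n^{1-2\gamma})$, up to an arbitrarily small change in the power of $n$, unless P = NP. The mean model already attains it. The full distribution can be used efficiently for restart chains with comparable step costs, whatever the width of their intervals.

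# A Complete Proof of Lemma 2

A *selection* $\sigma$ picks one endpoint $\sigma_i\in e_i$ of each edge. Put $X_\sigma=\prod_iX_{i,\sigma_i}$ and $Z_\sigma=\mathbb E[X_\sigma/D]$. Expanding $S_N$ gives

$$Z=2^{-N}\sum_\sigma Z_\sigma. \tag{6}$$

All constants hidden in $O(\cdot)$ are absolute. We have $\kappa h\ge1$ and $\delta^2\le h$, and (1) gives $N^4\kappa h=O(g/N)$.

## A.1 Upper Bound

Fix $\sigma$. The set $C=\{\sigma_1,\dots,\sigma_N\}$ is a vertex cover, so its size $q$ satisfies $\tau\le q\le N$. For each $v\in C$, choose an index $i(v)$ with $\sigma_{i(v)}=v$. Keeping one term of $D$, and one term in the expansion of $S_{i(v)-1}$, we get

$$D\ge D_v:=2^{-N}w_{i(v)}\,Y_v\prod_{j\le i(v)}X_{j,\sigma_j}.$$

Since $D\ge1$ and $q\le R$, it follows that $D\ge D^{q/R}\ge\prod_{v\in C}D_v^{1/R}$.

Let $q_j$ be the number of $v\in C$ with $i(v)\ge j$. By independence,

$$Z_\sigma\le\prod_{v\in C}\Big(\frac{2^N}{w_{i(v)}}\Big)^{1/R}\;\prod_{j=1}^N\mathbb E\big[X_{j,\sigma_j}^{\,1-q_j/R}\big]\;\prod_{v\in C}\mathbb E\big[Y_v^{-1/R}\big].$$

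Apply (2) to the first product and Lemma 1 to the other two:

$$\begin{aligned}
\ln Z_\sigma\le{}&-\frac\kappa R\sum_{v\in C}\Big(1+\frac{R-i(v)}2\Big)+\kappa\sum_{j=1}^N\Big(-\frac{q_j}{2R}+\frac{q_j^2}{2R^2}\Big)\\
&+q\kappa\Big(\frac12+\frac1{2R}\Big)+O(1+N^4\kappa\delta^2).
\end{aligned}$$

The terms $\pm q\kappa/2$ cancel. So do the terms linear in $i(v)$ and $q_j$, because $\sum_jq_j=\sum_{v\in C}i(v)$. Finally, $\sum_jq_j^2\le N^3=R/8$. What remains is

$$\ln Z_\sigma\le-qg+g/8+O(g/N).$$

Since $q\ge\tau$ for every $\sigma$, equation (6) gives $\ln Z\le-\tau g+g/6$ for large $N$.

## A.2 Lower Bound

Let $C$ be a cover of size $\tau$, and choose $\sigma_i\in e_i\cap C$ for each $i$. Let $\nu$ be the distribution over models whose density is proportional to $X_\sigma\prod_{v\in C}Y_v^{-1/R}$. As $\mathbb E[X_\sigma]=1$,

$$Z_\sigma=\prod_{v\in C}\mathbb E\big[Y_v^{-1/R}\big]\cdot\mathbb E_\nu\Big[\frac1D\prod_{v\in C}Y_v^{1/R}\Big]. \tag{7}$$

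The blocks remain independent under $\nu$. The law of a block of length $rL$ and weight $W$ is reweighted by $W^t$, with $t$ as in the table below. Call $r\kappa(t-1/2)$ its *center*.

| Block | $r$ | $t$ | Center |
|---|---|---|---|
| $X_{i,v}$ with $v=\sigma_i$ | $1$ | $1$ | $\kappa/2$ |
| $X_{i,v}$ with $v\ne\sigma_i$ | $1$ | $0$ | $-\kappa/2$ |
| $Y_v$ with $v\in C$ | $R$ | $-1/R$ | $-\kappa(1+R/2)$ |
| $Y_v$ with $v\notin C$ | $R$ | $0$ | $-\kappa R/2$ |

**Concentration —** Let $\Delta$ be $\ln W$ minus its center. We have $\varphi(t+s)-\varphi(t)=s(t-1/2)+s^2/2$. Applying Lemma 1 at $t$ and at $t\pm h$ gives

$$\ln\mathbb E_\nu\big[e^{\pm h\Delta}\big]\le r\kappa h^2/2+6r\kappa\delta^2\le7R\kappa h^2 .$$

Put $\lambda=8R\kappa h$. By Markov's inequality and $\kappa h^2\ge1$,

$$\nu(|\Delta|>\lambda)\le2e^{-R\kappa h^2}\le2e^{-R}.$$

There are at most $3N$ blocks. So, with $\nu$-probability at least $1/2$, all of them have $|\Delta|\le\lambda$. Call this event $\mathcal E$.

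**Bounding $D$ —** On $\mathcal E$, we have $S_{i-1}\le e^{(i-1)(\kappa/2+\lambda)}$. For $v\in e_i$, the centers of $X_{i,v}$ and $Y_v$ add up to at most $-\kappa(R+1)/2$. For $v\in C$ this is read from the table. For $v\notin C$ it holds because then $v\ne\sigma_i$. Using (2),

$$\ln\big(w_iS_{i-1}X_{i,v}Y_v\big)\le\kappa\Big(1+\frac{R-i}2+\frac{i-1}2-\frac{R+1}2\Big)+(i+1)\lambda=(i+1)\lambda .$$

Hence $D\le(2N+1)e^{(N+1)\lambda}$ on $\mathcal E$.

**Collecting the Terms —** For each $v\in C$, Lemma 1 gives

$$\ln\mathbb E\big[Y_v^{-1/R}\big]\ge\kappa\Big(\frac12+\frac1{2R}\Big)-3R\kappa\delta^2 ,$$

and on $\mathcal E$ we have

$$\frac1R\ln Y_v\ge-\kappa\Big(\frac12+\frac1R\Big)-\frac\lambda R .$$

The main terms of these two bounds add up to $-g$. Restricting the last expectation in (7) to $\mathcal E$, and using $Z\ge2^{-N}Z_\sigma$, we obtain

$$\ln Z\ge-\tau g-O(N+N\lambda+NR\kappa\delta^2)=-\tau g-O(N^4\kappa h).$$

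The error is $O(g/N)$, so $\ln Z\ge-\tau g-g/6$ for large $N$. □

# B Complete Proof of Theorem 3

Computing the permanent of a $k\times k$ matrix $A$ with entries in $\{0,1\}$ is #P-hard [Valiant, 1979]. Assume $k\ge2$.

**The Chain —** It has two parameters, $y>0$ and $z\in(0,1/2]$. For $2\le d\le k$, let $a_d=\tan(\pi/(d+1))$, which is at most $\sqrt3$. Give every row and every column of $A$ its own sequence of $k-1$ coins, indexed by $d$. Coin $d$ has heads probability $(1+ya_dU)/2$, with its own $U$ uniform on $[-1,1]$. Let $X_i$ and $Y_j$ be the probabilities of getting all heads in row $i$ and in column $j$.

Starting from $s_0$, the chain does the following.

1. It picks a row $i$ uniformly and tosses its coins.
2. If they all show heads, it picks a column $j$ uniformly. If $A_{ij}=1$, it tosses the coins of that column.
3. If these also all show heads, it returns to $s_0$ with probability $z$, and otherwise moves to the goal.

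A complete run takes $2k+1$ steps. Every other outcome enters a deterministic corridor, at the position that reaches the goal after $2k+1$ steps in total. This is a restart chain, and with unit costs

$$J_m=\frac{2k+1}{1-zF}\le2n,\qquad F=\frac1{k^2}\sum_{i,j}A_{ij}X_iY_j\in[0,1].$$

**The Permanent —** The moment $M(y)=\mathbb E[F^k]$ is a polynomial in $y$ of degree at most $2k^2$, so it can be evaluated at complex $y$. We have

$$\mathbb E\big[(1+ya_dU)^d\big]=\frac{(1+ya_d)^{d+1}-(1-ya_d)^{d+1}}{2ya_d(d+1)}.$$

At $y=\sqrt{-1}$, the numbers $1\pm ya_d$ have equal moduli and arguments $\pm\pi/(d+1)$, so this expression vanishes. Hence the polynomials $\mathbb E[X_i^d]$ and $\mathbb E[Y_j^d]$ vanish there for all $2\le d\le k$. The first moments equal $2^{-(k-1)}$ for every $y$.

In the expansion of $F^k$, only the terms with distinct rows and distinct columns survive. Therefore

$$M(\sqrt{-1})=k!\;k^{-2k}\,2^{-2k(k-1)}\operatorname{perm}(A). \tag{8}$$

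**Precision —** With an oracle for the comparison, binary search gives $J_{avg}$ to any polynomial number of bits. The irrational $a_d$ can be rounded down to polynomially many bits, since the derivatives of $J_m$ with respect to them are polynomially bounded. So, for any $b$ polynomial in $k$, we can compute

$$\frac{J_{avg}}{2k+1}=\sum_{r\ge0}z^r\,\mathbb E[F^r]$$

with error at most $2^{-b}$.

Do this at $z=\eta,2\eta,\dots,(k+1)\eta$, where $(k+1)\eta\le1/2$. The terms with $r>k$ add up to at most $2((k+1)\eta)^{k+1}$. The $k$-th finite difference, divided by $k!\,\eta^k$, thus equals $M(y)$ up to an error of at most

$$2^k\big(2(k+1)^{k+1}\eta+2^{-b}\eta^{-k}\big).$$

Choosing first $\eta$ and then $b$, with $\log(1/\eta)$ and $b$ polynomial in $k$, gives $M(y)$ to any polynomial number of bits.

Repeat this for $y=j/(8nk^2)$, with $j=1,\dots,2k^2+1$. All these chains have spread at most $1/n$. Lagrange interpolation then gives $M(\sqrt{-1})$, and multiplies the errors by at most $2^{\mathrm{poly}(k)}$. So polynomially many bits suffice to recover the integer $\operatorname{perm}(A)$ from (8). □
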